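\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ccal}{\mathscr{C}}
\newcommand{\Acal}{\mathscr{A}}
\newcommand{\Tcal}{\mathscr{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title{The Worst Case in Adversarial Smoothed Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large the expected logarithm of a conic condition number can be
under the adversarial perturbations of Cucker, Hauser and Lotz, when the
ill-posed inputs lie in a hypersurface of degree at most $d$ in $\PP^n$, with
$n,d\ge2$. If the radius $\sigma$ of the perturbation is bounded away from $1$,
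we determine the worst case up to an additive constant, uniformly in $n$, $d$,
the order $\beta$ of the pole and the amplitude $H$ of the density. We
determine it up to $o(1)$ when $H$ is fixed, $d\to\infty$ and
$(n-\beta)\sqrt{1-\sigma^2}/\sqrt n\to\infty$. In that range, unions of
concentric spheres are asymptotically extremal. The upper bounds come from a
symmetrization inequality that applies to every radially symmetric
perturbation.
\end{abstract}

\noindent{\small\textbf{AMS subject classifications.} Primary 65Y20; secondary
65F35, 60D05, 32U05.\\
\textbf{Key words.} Condition numbers, smoothed analysis, symmetrization,
quantization.}

\section{Introduction}

The logarithm of a condition number measures the precision that is lost in
solving a numerical problem. For many problems, matrix inversion among them,
the condition number of an input $x\in\R^{n+1}$ is equal or comparable to
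\[
  \Ccal(x)=\frac{\|x\|}{\operatorname{dist}(x,\Sigma)},
\]
where $\Sigma$ is a cone of ill-posed inputs. Such condition numbers are called
\emph{conic}. It was Demmel's idea~\cite{Demmel} to bound their distribution on
random inputs using only the dimensions and degrees involved.

Smoothed analysis, due to Spielman and Teng~\cite{ST}, asks for such bounds
when an arbitrary input $a$ is subjected to a small random perturbation.
B\"urgisser, Cucker and Lotz~\cite{BCL} obtained them for the uniform
distribution on a ball of radius $\sigma$ around $a$, with $\Sigma$ contained
in a hypersurface of degree $d$. Cucker, Hauser and Lotz~\cite{CHL} then used a
boosting method of Hauser and M\"uller~\cite{HM} to treat \emph{adversarial}
distributions, whose densities are radially decreasing and may have a pole of
order $\beta<n$ at $a$. Later work sharpened the uniform
estimate~\cite[Theorem~21.1]{BC}, and extended it to Gaussian
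perturbations~\cite{CK} and to ill-posed sets of higher
codimension~\cite{Lotz,BL}.

These results are upper bounds. They do not identify the worst case, or the
hypersurfaces that produce it. There are two natural candidates. Hyperplanes
through $a$ exploit the concentration of the direction of the perturbation,
and spheres around $a$ exploit the concentration of its length. We show that
every hypersurface can be compared with a union of spheres. The comparison
loses a factor arbitrarily close to $1$ in the distance, and its error term is
of the size produced by hyperplanes. What remains is the problem of placing
points on a line. This is quantization with respect to the geometric mean
error, whose connection with entropy is known from Graf and
Luschgy~\cite{GL}.

The proof of the comparison uses Jensen's formula in place of tube formulas.
It detects a nearby zero through the growth of a plurisubharmonic function, in
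the spirit of Lelong's lower bound for the volume of an analytic set. It also
restricts polynomials to random great circles, as is done in Crofton's formula
and in Kane's bound on Gaussian surface area~\cite{Kane}.

The aim of this note is to use the comparison to find the best form of the
theorem in~\cite{CHL}, for $n,d\ge2$. We do so up to an additive constant when
$\sigma$ is bounded away from $1$. We do so up to $o(1)$ when the amplitude of
the density is fixed, $d\to\infty$, and $(n-\beta)\sqrt{1-\sigma^2}$ grows
faster than $\sqrt n$. The second result appears to be new even for the uniform
distribution. There the worst value of $\E[\ln\Ccal]$ turns out to be
$\ln(dn\sqrt{1-\sigma^2}/\sigma)+o(1)$ as $d\to\infty$ and
$n(1-\sigma^2)\to\infty$.

\section{Preliminaries}

Throughout, $n\ge2$ and $d\ge2$. We write $\angle(x,y)\in[0,\pi/2]$ for the
angle between two points of the real projective space $\PP^n$, and
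$d_\PP=\sin\angle$. The conic condition number of a nonempty set
$\Sigma\subset\PP^n$ is $\Ccal_\Sigma(x)=1/d_\PP(x,\Sigma)$. We write
$\deg\Sigma\le d$ if $\Sigma$ lies in the zero set $Z(F)$ of a nonzero real
form $F$ of degree at most $d$. We may then take $F$ of degree exactly $d$.

Fix $a\in\PP^n$, identified with a unit vector, and let $S$ be the unit sphere
of $a^\perp\cong\R^n$. Polar coordinates around $a$ are given by
\[
  x(\theta,u)=\cos\theta\,a+\sin\theta\,u,\qquad \theta\in[0,\pi/2],\ u\in S.
\]
A probability measure $\mu$ on $\PP^n$ is \emph{radial} if it is the law of
$x(\Theta,u)$, where $u$ is uniform on $S$ and $\Theta\in(0,\pi/2]$ is
independent of $u$.

For real $j>0$ and $0<r\le1$ put $\bar r=r/\sqrt{1-r^2}$ and
\begin{equation}\label{eq:I}
  I_j(r)=\int_0^{\arcsin r}\sin^{j-1}\theta\,d\theta
  =\frac{r^j}{j}\int_0^1\frac{ds}{\sqrt{1-r^2s^{2/j}}}.
\end{equation}
Thus $jI_j(r)/r^j$ increases with both $r$ and $j$, and
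\begin{equation}\label{eq:Ibounds}
  r^j\le jI_j(r)\le\min\{r^{j-1}\bar r,\ \bar r^{\,j}\}.
\end{equation}
The bound by $\bar r^{\,j}$ follows from
$j\sin^{j-1}\theta\le\frac{d}{d\theta}\tan^j\theta$.

\subsection{Uniform and adversarial smoothed analysis}

Let $0<\sigma\le1$, $0\le\beta<n$ and $H\ge1$, and set
\[
  k=n-\beta,\qquad \alpha=\arcsin\sigma .
\]
The class $\Acal$ of \emph{adversarial} distributions consists of the radial
measures for which $\Theta$ has a density $f$ on $(0,\alpha]$ such that
\begin{equation}\label{eq:class}
  \frac{f(\theta)}{\sin^{n-1}\theta}\ \text{ is nonincreasing}
  \qquad\text{and}\qquad
  f(\theta)\le H\,\frac{\sin^{k-1}\theta}{I_k(\sigma)}.
\end{equation}
Equivalently, the density of $\mu$ with respect to the uniform distribution on
the ball $\{d_\PP(x,a)<\sigma\}$ is a nonincreasing function
$g(r)=Cr^{-\beta}h(r)$ of $r=d_\PP(x,a)$, where $C=I_n(\sigma)/I_k(\sigma)$ and
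$h\le H$. For $H=1$ the class has a single member. By~\eqref{eq:I}, every
$\mu\in\Acal$ satisfies
\begin{equation}\label{eq:small}
  \Prob\{\sin\Theta\le r\}\le H(r/\sigma)^k\qquad(r>0).
\end{equation}
The quantity we want to determine is
\[
  W=W(n,d,\sigma,\beta,H)
   =\sup\bigl\{\E_\mu[\ln\Ccal_\Sigma]:\ \mu\in\Acal,\ \deg\Sigma\le d\bigr\}.
\]

In~\cite{CHL}, $h$ is also required to be continuous with $h(0)\ne0$. This does
not change $W$. Indeed, if $H>1$, take bounded, continuous, nonincreasing
$g_i\uparrow g$ a.e., and normalize $(1-\e)g_i+c_iCr^{-\beta}$ by the choice of
$c_i$. Then $c_i\downarrow\e$, so for large $i$ these densities meet all the
requirements. Since $\ln\Ccal_\Sigma\ge0$, the claim follows by monotone
convergence and letting $\e\to0$.

In this notation the earlier estimates read as follows. We quote them only for
comparison.

\begin{theorem}[{\cite{CHL}; \cite[Theorem~21.1]{BC}}]\label{thm:old}
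For all values of the parameters,
\begin{equation}\label{eq:CHL}
  W\le\ln\frac{dn^2}{\sigma}+\ln\frac{13\pi}{2}
     +\frac nk\,\ln\frac{2eH^2n}{\ln(\pi n/2)}.
\end{equation}
For the uniform distribution, $W(n,d,\sigma,0,1)\le\ln(dn/\sigma)+\ln(4e^2)$.
\end{theorem}

Cucker and Krick~\cite{CK} treat Gaussians by writing a radially decreasing
density as a mixture of uniform distributions on balls. Their argument applies
to $\Acal$ as well. The radius of the ball is at least $\sin\Theta$, so
\eqref{eq:small} and the second part of Theorem~\ref{thm:old} give
\begin{equation}\label{eq:mixture}
  W\le\ln\frac{dn}{\sigma}+\frac{1+\ln H}{k}+\ln(4e^2).
\end{equation}
We regard~\eqref{eq:mixture} as known, and as the bound to be improved.

\subsection{Concentric spheres and pencils of hyperplanes}

For a finite set $T\subset\R$ let $D_T(\theta)=\min_{\tau\in T}|\theta-\tau|$.
If $T\subset[0,\pi/2]$, let $\Sigma_T$ be the union of the spheres around $a$
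with angular radii $\tau\in T$. Each sphere is a quadric, so
$\deg\Sigma_T\le2|T|$. Moreover,
\begin{equation}\label{eq:spheres}
  \Ccal_{\Sigma_T}(x(\theta,u))=\frac1{\sin D_T(\theta)}\ge\frac1{D_T(\theta)}.
\end{equation}
The sphere of radius $\pi/2$ is the hyperplane $a^\perp$. We denote by
$\Tcal_d$ the family of sets $T\subset[0,\pi/2]$ that consist of $\pi/2$ and at
most $\lceil d/2\rceil$ other points.

Let $x_1,x_2$ be two orthonormal coordinates on $a^\perp$. The set
$\Pi_d=\{\operatorname{Im}(x_1+ix_2)^d=0\}$ is a pencil of $d$ equally spaced
hyperplanes through $a$. We have
$d_\PP(x(\theta,u),\Pi_d)=\sin\theta\,(u_1^2+u_2^2)^{1/2}\sin\omega$, where
$\omega$ is uniform on $[0,\pi/(2d)]$ when $u$ is uniform on $S$. Since
$\E\ln(u_1^2+u_2^2)\le\ln(2/n)$, $\E\ln\omega=\ln(\pi/(2ed))$ and
$\sqrt2\,e>\pi$, it follows that
\begin{equation}\label{eq:pencil}
  \E_u\bigl[\ln\Ccal_{\Pi_d}(x(\theta,u))\bigr]\ge\ln\frac{d\sqrt n}{\sin\theta}.
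\end{equation}

\section{Sharp smoothed analysis for adversarial distributions}

We now state our results. They are expressed in terms of
\[
  G=\min\{H,\,n/k\},\qquad
  \Lambda=\max\bigl\{\sqrt n,\ kG^{1-1/k}\bigr\},\qquad
  b=\frac{k\sqrt{1-\sigma^2}}{\sigma}.
\]
Note that $\sqrt n\le\Lambda\le n$, and that $\Lambda=\sqrt n$ if $k\le1$.

\begin{theorem}\label{thm:main}
For all $n,d\ge2$, $0<\sigma\le1$, $0\le\beta<n$ and $H\ge1$,
\[
  \ln(1-\sigma^2)-\frac32\ \le\
  W-\left(\ln\frac{d\Lambda}{\sigma}+\frac{1+\ln H}{n-\beta}\right)\ \le\ 4,
\]
where the lower bound is void for $\sigma=1$.
\end{theorem}

The upper bound is always smaller than~\eqref{eq:CHL} by at least $\ln n$. For
example, take $H=1$ and $\beta=n-1$. The term added to $\ln(d/\sigma)$ is of
order $n\ln n$ in~\eqref{eq:CHL} and is $\ln n+O(1)$ in~\eqref{eq:mixture},
whereas for $\sigma\le1/2$ its true value is $\frac12\ln n+O(1)$. When
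$\Lambda$ is comparable to $n$ and $\sigma\le1/2$, the theorem shows
that~\eqref{eq:mixture} can be improved only in its constant term. The next
result finds that term, in a wider range of $\beta$ and $\sigma$, for fixed $H$
and large $d$.

\begin{theorem}\label{thm:exact}
Fix $H\ge1$. Let $n\to\infty$, and let $\beta,\sigma,d$ depend on $n$ in such a
way that $(n-\beta)\sqrt{1-\sigma^2}/\sqrt n\to\infty$.
\begin{enumerate}
\item[(i)] If $d\to\infty$, then
\[
  W=\ln(dbG)+(G-1)\ln\frac{G\beta}{(G-1)n}+o(1),
\]
where the second term is read as $0$ if $G=1$.
\item[(ii)] If $H=1$ and $d=2m$ is fixed, then $W=\ln b+q_m+o(1)$, where
\[
  q_m=\sup_{T\subset[0,\infty),\ |T|=m}\ \int_0^\infty e^{-y}\ln\frac1{D_T(y)}\,dy.
\]
\item[(iii)] If $H=1$ and $d$ is even, then, uniformly in $t>0$,
\[
  \sup_{\deg\Sigma\le d}\Prob_\mu\{\Ccal_\Sigma\ge t\}=1-e^{-db/t}+o(1).
\]
\end{enumerate}
In each case the supremum is attained up to $o(1)$ by a union of
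$\lfloor d/2\rfloor$ spheres around $a$.
\end{theorem}

We do not determine the constant term when $k\sqrt{1-\sigma^2}=O(\sqrt n)$,
when $H$ grows, or for bounded $d$ outside case~(ii).

The upper bounds in both theorems come from the following symmetrization
result. It needs neither a density nor any monotonicity.

\begin{theorem}\label{thm:sym}
Let $\deg\Sigma\le d$. There is a random set $T\in\Tcal_d$, whose law depends
only on $\Sigma$, $d$ and $a$, such that for all $\theta\in(0,\pi/2]$, $\e>0$
and $\delta\in(0,1]$,
\begin{equation}\label{eq:sym}
  \Prob_u\{\angle(x(\theta,u),\Sigma)\le\e\}
  \le\Prob_T\{D_T(\theta)\le e^\delta\e\}
     +\frac{12\,d\sqrt n\,\e}{\delta\sin\theta}.
\end{equation}
For every radial measure $\mu$, every measurable
$\ell\colon(0,\pi/2]\to(0,\pi/2]$ and every $\delta\in(0,1]$,
\begin{equation}\label{eq:master}
  \E_\mu[\ln\Ccal_\Sigma]\le\E\ln\frac1{\ell(\Theta)}
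  +\sup_{T\in\Tcal_d}\E\ln^+\frac{e^\delta\ell(\Theta)}{D_T(\Theta)}
  +\frac{13\,d\sqrt n}{\delta}\,\E\frac{\ell(\Theta)}{\sin\Theta}.
\end{equation}
In particular, for every radial measure $\mu$,
\begin{equation}\label{eq:universal}
  \E_\mu[\ln\Ccal_\Sigma]\le
  \sup_{T\in\Tcal_d}\E_\mu[\ln\Ccal_{\Sigma_T\cup\Pi_d}]+4 .
\end{equation}
\end{theorem}

Thus, if the degree is allowed to rise from $d$ to $2d+2$, spheres and
hyperplanes do as badly as any hypersurface, up to an absolute constant, for
each individual radial distribution.

We need four lemmas, whose proofs are postponed to Section~\ref{se:lemmas}. The
first is the central one. It says that when a point is close to $Z(F)$, there
is usually a complex zero of $F$ almost as close on the line joining the point
to $a$. For a nonzero form $F$ of degree $d$ put
\[
  P(\zeta,\xi)=F(\cos\zeta\,a+\sin\zeta\,\xi),\qquad
  \zeta\in\C,\quad \xi\in a^\perp\otimes\C\cong\C^n .
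\]

\begin{lemma}\label{le:key}
Let $\theta\in(0,\pi/2]$, $\e>0$ and $\delta\in(0,1]$. Let $B$ be the set of
$u\in S$ such that $\angle(x(\theta,u),Z(F))\le\e$ but $P(\cdot,u)$ has no zero
in the disc $|\zeta-\theta|\le e^\delta\e$. Then
\[
  \Prob\{u\in B\}\le\frac{12\,d\sqrt n\,\e}{\delta\sin\theta}.
\]
\end{lemma}

The next two lemmas are elementary quantization estimates.

\begin{lemma}\label{le:upper}
Let $\Theta\in(0,\pi/2]$ have density $f$. Let $w\ge0$ be $L$-Lipschitz on
$[0,\pi/2]$ with $L<1$, and suppose that $fw\le\vartheta$. Then, for every
finite $T\subset[0,\pi/2]$,
\[
  \E\ln^+\frac{w(\Theta)}{D_T(\Theta)}\le2|T|\,\vartheta\,\frac{1+L}{1-L}.
\]
\end{lemma}

\begin{lemma}\label{le:lower}
Let $\Theta\in(0,\pi/2]$ have a log-concave density $f$. For every $m\ge1$
there is a set $T\subset[0,\pi/2]$ of $m$ points such that
\[
  \E\ln\frac1{D_T(\Theta)}\ge\ln(2m)+1+\E\ln f(\Theta).
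\]
\end{lemma}

The last lemma identifies the worst density in the limit. For $0<c\le1$ let
$\phi_c$ be the probability density on $[0,\infty)$ of the form
$\min\{He^{-y},\lambda e^{-y/c}\}$ with $0<\lambda\le\infty$. Let $\phi_0$ be
the probability density of the form $He^{-y}\mathbf 1_{[0,y_0)}(y)$ with
$0<y_0\le\infty$. These densities are unique, since each family is pointwise
ordered.

\begin{lemma}\label{le:entropy}
Let $0\le c\le1$ and $G_c=\min\{H,1/c\}$. Then
\[
  1+\int\phi_c\ln\phi_c=\Psi(c):=\ln G_c+(G_c-1)\ln\frac{G_c(1-c)}{G_c-1},
\]
where $\Psi(c)=0$ if $G_c=1$, and $\Psi$ is continuous on $[0,1]$. If $c>0$,
then $\phi_c$ maximizes $\int\phi\ln\phi$ among the probability densities on
$[0,\infty)$ for which $\phi(y)\le He^{-y}$ and $\phi(y)e^{y/c}$ is
nondecreasing.
\end{lemma}

Assuming the lemmas, we prove the three theorems.

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
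Let $\Sigma\subseteq Z(F)$ and $m=\lceil d/2\rceil$. We can write
$P(\zeta,u)=e^{-id\zeta}q(e^{2i\zeta})$, where $q$ is a polynomial of degree at
most $d$ that is nonzero for almost every $u$. Hence $P(\cdot,u)$ has at most
$d$ zeros in the strip $|\operatorname{Re}\zeta|<\pi/2$. List the numbers
$|\operatorname{Re}\zeta|$, one for each of these zeros, and add copies of
$\pi/2$ to obtain $\tau_1\le\dots\le\tau_{2m}$. Put
\[
  T_1(u)=\{\tau_1,\tau_3,\dots,\tau_{2m-1},\pi/2\},\qquad
  T_2(u)=\{\tau_2,\tau_4,\dots,\tau_{2m},\pi/2\}.
\]
Let $T$ be $T_1(u)$ or $T_2(u)$, chosen by a fair coin, with $u$ uniform on $S$.

Set $R=e^\delta\e$. If $R\ge\pi/2-\theta$, the first term on the right
of~\eqref{eq:sym} equals $1$. If $R\ge\theta$, the second exceeds $1$. So assume
that $[\theta-R,\theta+R]\subset(0,\pi/2)$. Let $A$ be the set of $u$ for which
$P(\cdot,u)$ has a zero in $|\zeta-\theta|\le R$. Since
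$P(\zeta,-u)=P(-\zeta,u)$, at least $\mathbf 1_A(u)+\mathbf 1_A(-u)$ of the
$\tau_i$ lie in $[\theta-R,\theta+R]$. The $\tau_i$ in this interval have
consecutive indices. Therefore
\[
  \mathbf 1_A(u)+\mathbf 1_A(-u)\le
  \mathbf 1\{D_{T_1(u)}(\theta)\le R\}+\mathbf 1\{D_{T_2(u)}(\theta)\le R\}.
\]
Averaging gives $\Prob\{u\in A\}\le\Prob_T\{D_T(\theta)\le R\}$. Together with
Lemma~\ref{le:key}, this proves~\eqref{eq:sym}.

Since $\ln(s/\sin s)\le s$ on $(0,\pi/2]$, for $0<\ell\le\pi/2$ we have
\[
  \ln\Ccal_\Sigma(x)\le\ell+\ln\frac1{\min\{\ell,\angle(x,\Sigma)\}}
  =\ell+\ln\frac1\ell+\int_0^\ell\mathbf 1\{\angle(x,\Sigma)\le\e\}\,\frac{d\e}{\e}.
\]
Take $x=x(\theta,u)$ and $\ell=\ell(\theta)$. By~\eqref{eq:sym}, the mean of the
last integral over $u$ is at most
$\E_T\ln^+(e^\delta\ell/D_T(\theta))+12d\sqrt n\,\ell/(\delta\sin\theta)$.
Averaging over $\theta$ gives~\eqref{eq:master}.

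Finally, take $\delta=1$ and $\ell(\theta)=\sin\theta/(13d\sqrt n)$. The last
term of~\eqref{eq:master} is then $1$. By~\eqref{eq:spheres}
and~\eqref{eq:pencil},
\[
  \ln\frac1{\ell(\theta)}+\ln^+\frac{e\,\ell(\theta)}{D_T(\theta)}
  =\ln\max\left\{\frac{13d\sqrt n}{\sin\theta},\frac e{D_T(\theta)}\right\}
  \le\ln13+\E_u\bigl[\ln\Ccal_{\Sigma_T\cup\Pi_d}(x(\theta,u))\bigr].
\]
As $1+\ln13<4$, we obtain~\eqref{eq:universal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $\mu\in\Acal$ and write $r=\sin\theta$. The first
condition in~\eqref{eq:class} gives $1\ge f(\theta)I_n(r)/r^{n-1}$. With the
second condition and~\eqref{eq:Ibounds}, we get
\begin{equation}\label{eq:fbounds}
  f(\theta)\le Hk\,r^{k-1}/\sigma^k\qquad\text{and}\qquad f(\theta)\le n/r .
\end{equation}
Put
\[
  r_0=\frac{\sigma\sqrt n}{\Lambda H^{1/k}}\le\sigma H^{-1/k},\qquad
  v(\theta)=\min\{\sin\theta,r_0\}.
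\]
We claim that $fv\le\sqrt n$. If $k<1$, then
$fv\le Hk(v/\sigma)^k\le k$. If $k\ge1$, use the first bound
in~\eqref{eq:fbounds}, and also the geometric mean of the two bounds with
weights $1/k$ and $1-1/k$. This gives
\[
  \sigma f\le\min\bigl\{Hk,\ (Hk)^{1/k}n^{1-1/k}\bigr\}
  =H^{1/k}\,kG^{1-1/k}\le\sigma\sqrt n/r_0,
\]
and the claim follows.

Apply~\eqref{eq:master} with $\delta=1$ and $\ell=v/(20d\sqrt n)$.
By~\eqref{eq:small}, the first term is
\[
  \ln\frac{20d\sqrt n}{r_0}+\int_0^{r_0}\Prob\{\sin\Theta\le r\}\frac{dr}r
  \le\ln20+\ln\frac{d\Lambda}{\sigma}+\frac{1+\ln H}{k}.
\]
For the second term, use Lemma~\ref{le:upper} with $w=e\ell$,
$\vartheta=e/(20d)$, $L=e/(40\sqrt2)$ and $|T|\le\lceil d/2\rceil+1\le d$. The
resulting bound is less than $0.3$. The third term is at most $13/20$. Since
$\ln20+0.3+0.65<4$, the upper bound follows.

\emph{Lower bound.} Let $\sigma<1$. For $k\le j\le kG$ let $\mu_j$ be the radial
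measure with
\[
  f(\theta)=\frac{\sin^{j-1}\theta}{I_j(\rho)}\,\mathbf 1\{\sin\theta\le\rho\},
  \qquad
  \rho=\min\left\{\sigma,\ \bar\sigma\Bigl(\frac j{kH}\Bigr)^{1/k}\right\}.
\]
The first condition in~\eqref{eq:class} holds because $j\le n$. The second
amounts to $\rho^{j-k}I_k(\sigma)/I_j(\rho)\le H$. If $\rho=\sigma$, the left
side is at most $j/k\le H$, by the monotonicity noted after~\eqref{eq:I}.
Otherwise it is at most $(j/k)(\bar\sigma/\rho)^k=H$, by~\eqref{eq:Ibounds}. So
$\mu_j\in\Acal$. We also have
\begin{equation}\label{eq:rho}
  \frac1{\bar\rho}\ge\frac{1-\sigma^2}{\sigma}\Bigl(\frac{kH}{j}\Bigr)^{1/k}.
\end{equation}

Suppose that $\Lambda=\sqrt n$, and take $j=k$. By~\eqref{eq:Ibounds},
$\Prob\{\sin\Theta\le r\}\ge(r/\bar\rho)^k$ for $0<r\le\bar\rho$. Hence
$\E\ln(\bar\rho/\sin\Theta)\ge1/k$. Now~\eqref{eq:pencil} and~\eqref{eq:rho}
give
\[
  W\ge\ln\frac{d\sqrt n}{\bar\rho}+\frac1k
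  \ge\ln\frac{d\Lambda}{\sigma}+\frac{1+\ln H}{k}+\ln(1-\sigma^2).
\]

Suppose instead that $\Lambda>\sqrt n$, so that $k>1$, and take $j=kG$. Then $f$
is log-concave. From $\Prob\{\sin\Theta\le r\}\le(r/\rho)^j$ we get
$\E\ln(\rho/\sin\Theta)\le1/j$, and so
\[
  1+\E\ln f(\Theta)\ge\ln\frac{\rho^{j-1}}{I_j(\rho)}\ge\ln\frac j{\bar\rho}.
\]
Apply Lemma~\ref{le:lower} with $m=\lfloor d/2\rfloor\ge d/3$.
By~\eqref{eq:spheres} and~\eqref{eq:rho},
\[
  W\ge\ln\frac{2dj}{3\bar\rho}
  \ge\ln\frac{d\Lambda}{\sigma}+\frac{\ln H}{k}+\ln(1-\sigma^2)-\ln\frac32 .
\]
This suffices, because $1/k+\ln(3/2)<3/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Rescaling.} The hypothesis says that $b\sigma/\sqrt n\to\infty$. It
implies that $b\sigma\cos\alpha=k\cos^2\alpha\ge(b\sigma)^2/n\to\infty$. In
particular $k$, $b\alpha$ and $b(\pi/2-\alpha)$ tend to infinity. For
$0\le y<b\alpha$ let
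\[
  \chi(y)=k\ln\frac{\sigma}{\sin(\alpha-y/b)}.
\]
This function is convex, $\chi(0)=0$, and
\[
  0\le\chi'(y)-1=\frac{\sin(y/b)}{\sin(\alpha-y/b)\cos\alpha}
  \le\frac{y}{(b\sigma-y)\cos\alpha},
\]
where the last inequality holds for $y<b\sigma$. Thus $\chi(y)\ge y$, and
$\chi(y)\to y$ locally uniformly.

Let $Y=b(\alpha-\Theta)$, and denote its density on $[0,\infty)$ by $\phi$. In
the case $h\equiv1$ denote it by $\gamma$. Since $\gamma$ is proportional to
$e^{-(1-1/k)\chi}$ on $[0,b\alpha)$, dominated convergence gives
\begin{equation}\label{eq:gamma}
  \gamma(y)\le2e^{-y/2}\ \text{ for large }n,\qquad
  \gamma(y)\to e^{-y}\ \text{ uniformly and in }L^1 .
\end{equation}
The conditions~\eqref{eq:class} become
\begin{equation}\label{eq:class2}
  \phi\,e^{(n-1)\chi/k}\ \text{ is nondecreasing on }[0,b\alpha),\qquad
  \phi\le H\gamma .
\end{equation}
We take $\delta=(\sqrt n/(b\sigma))^{1/2}\to0$ throughout.
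By~\eqref{eq:small}, $\E[1/\sin\Theta]\le2H/\sigma$ once $k\ge2$. Consequently,
if $\ell$ and $\e$ are $O(1/(db))$, then the last term of~\eqref{eq:master} and
the mean of the last term of~\eqref{eq:sym} are $O(\delta)$.

\emph{Part (i), upper bound.} The assertion of~(i) is that
$W=\ln(db)+\Psi(k/n)+o(1)$. It suffices to show that every subsequence has a
further subsequence along which this holds. We may therefore assume that
$k/n\to c\in[0,1]$, and we must show that $W-\ln(db)\to\Psi(c)$. Choose $\mu$
and $\Sigma$ with $\E_\mu[\ln\Ccal_\Sigma]=W-o(1)$.

Let $p$ be a fixed bounded Lipschitz function on $[0,\infty)$ with $\inf p>0$,
and suppose that $\phi\le p$ for large $n$. Extend $p$ by $p(0)$ to the negative
axis and put $w(\theta)=1/\bigl(db\,p(b(\alpha-\theta))\bigr)$. Then $fw\le1/d$,
and $w$ has Lipschitz constant $O(1/d)$. Since $d\to\infty$,
Lemma~\ref{le:upper} and~\eqref{eq:master} with $\ell=e^{-\delta}w$ yield
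\begin{equation}\label{eq:p}
  W\le\ln(db)+1+\int\phi\ln p+o(1).
\end{equation}
It remains to choose $p$. Fix $0<\eta<1$.

If $c=0$, take $p(y)=\eta+\max\{He^{-y},H-1\}$, which is allowed
by~\eqref{eq:gamma} and~\eqref{eq:class2}. Put $p_*=\eta+H-1$. The function
$\ln(p/p_*)$ is nonnegative. It is positive exactly where $He^{-y}>H-1$, that
is, where $\phi_0>0$. Hence
\[
  \int\phi\ln p\le\ln p_*+H\int\gamma\ln\frac p{p_*}
  \ \longrightarrow\ \int\phi_0\ln(\eta+\phi_0).
\]
Letting $\eta\to0$ gives $\limsup\,(W-\ln(db))\le\Psi(0)$.

If $c>0$, apply Helly's selection theorem to the monotone functions
in~\eqref{eq:class2}. Along a subsequence, $\phi$ converges pointwise to a
function $\phi_\infty$, and by~\eqref{eq:gamma} it also converges in $L^1$. The
limit is a probability density satisfying the two constraints of
Lemma~\ref{le:entropy}. Take
\[
  p(y)=\eta+\frac{e^{\eta/c}}{\eta}\int_y^{y+\eta}\phi_\infty .
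\]
Outside a fixed bounded interval we have $\phi\le\eta$. Uniformly on that
interval, \eqref{eq:class2} gives
$\phi(y)\le(e^{\eta/c}+o(1))\,\eta^{-1}\int_y^{y+\eta}\phi$. So $\phi\le p$ for
large $n$, and~\eqref{eq:p} shows that
$\limsup\,(W-\ln(db))\le1+\int\phi_\infty\ln p$. As $\eta\to0$, the functions
$p$ are uniformly bounded and tend to $\phi_\infty$ a.e. By Fatou's lemma and
Lemma~\ref{le:entropy},
\[
  \limsup\,(W-\ln(db))\le1+\int\phi_\infty\ln\phi_\infty\le\Psi(c).
\]

\emph{Part (i), lower bound.} Take
$\phi=\gamma\cdot\min\{H,\lambda e^{-\beta\chi/k}\}$, with
$\lambda\in(0,\infty]$ chosen so that $\int\phi=1$. This density
satisfies~\eqref{eq:class2} and is log-concave. Pass to a subsequence along
which $\lambda$ (if $c>0$) or $(k/\beta)\ln\lambda$ (if $c=0$) converges in the
extended real line. Then $\phi$ converges a.e.\ to a function of the form that
defines $\phi_c$. By~\eqref{eq:gamma} and dominated convergence, the limit has
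integral $1$, so it is $\phi_c$, and
$\int\phi\ln\phi\to\int\phi_c\ln\phi_c$. Lemma~\ref{le:lower}
and~\eqref{eq:spheres} now give
\[
  W\ge\ln(2\lfloor d/2\rfloor)+1+\ln b+\int\phi\ln\phi=\ln(db)+\Psi(c)+o(1).
\]

\emph{Part (ii).} For a fixed $m$-point set $T\subset[0,\infty)$, consider the
spheres with radii $\alpha-\tau/b$, $\tau\in T$. By~\eqref{eq:spheres},
$W\ge\ln b+\int\gamma\ln(1/D_T)$. Hence $\liminf\,(W-\ln b)\ge q_m$
by~\eqref{eq:gamma}.

For the converse, fix $K>0$, apply~\eqref{eq:master} with
$\ell=e^{-\delta}K/b$, and pass to the variable $Y$. The point $\pi/2$
contributes nothing for large $n$, because $b(\pi/2-\alpha)\to\infty$. Moving
any other negative point to $0$ can only decrease $D_T$ on $[0,\infty)$. Since
$\int\ln^+(K/D_T)\le2mK$, the uniform convergence in~\eqref{eq:gamma} gives
\[
  \limsup\,(W-\ln b)\le\sup_{T\subset[0,\infty),\ |T|=m}\
  \int_0^\infty e^{-y}\ln\max\left\{\frac1K,\frac1{D_T(y)}\right\}dy .
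\]
If $\min T\le K$, then $\ln^+(D_T(y)/K)\le y/K$, so the integral is at most
$q_m+1/K$. If $\min T>K$, it is at most
\[
  \ln\frac2K+\sum_{\tau\in T}\int_0^\infty e^{-y}\ln^+\frac{K}{2|y-\tau|}\,dy
  \le\ln\frac2K+mKe^{-K/2}.
\]
Letting $K\to\infty$ proves~(ii).

\emph{Part (iii).} Put $z=db/t$. The supremum is nondecreasing in $z$ and at
most $1$, and $1-e^{-z}\to1$ as $z\to\infty$. So it suffices to prove the
assertion uniformly for bounded $z$. Then $t\to\infty$, and
$\e=\arcsin(1/t)=(1+o(1))z/(db)$. Average~\eqref{eq:sym} over $\Theta$. Again
the point $\pi/2$ contributes nothing. The event
$D_T(\Theta)\le e^\delta\e$ thus confines $Y$ to a set of Lebesgue measure at
most $dbe^\delta\e=z+o(1)$. By~\eqref{eq:gamma}, its probability is at most
$1-e^{-z}+o(1)$. Conversely, for the spheres with radii $\alpha-(2i-1)/t$,
$1\le i\le d/2$, the condition number is at least $t$ whenever $Y\le z$. This
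event has probability $1-e^{-z}+o(1)$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{le:key}--\ref{le:entropy}}\label{se:lemmas}

We use Jensen's formula and two standard facts about subharmonic functions on a
disc~\cite[Chapter~2]{Ransford}. The mean over the circle $|z|=r$ is a
nondecreasing convex function of $\ln r$. Inside a circle, the function is
bounded above by its Poisson integral.

\begin{proof}[Proof of Lemma~\ref{le:key}]
Put $R=e^\delta\e$, $\eta=\e/\sin\theta$ and $s=4\eta\sqrt n$. The asserted
bound is $3ds/\delta$, so we may assume that $s<1$. In particular $\e<\theta$.
The function
\[
  J(\xi)=\frac1{2\pi}\int_0^{2\pi}\ln|P(\theta+Re^{i\varphi},\xi)|\,d\varphi
\]
is plurisubharmonic on $\C^n$. It is integrable on $S$, because
$(\varphi,u)\mapsto P(\theta+Re^{i\varphi},u)$ is a nonzero real analytic
function on a compact connected manifold, and the logarithm of the modulus of
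such a function is integrable.

Write $y\cdot y=\sum y_i^2$ for $y\in\C^n$, and $\|y\|$ for the Hermitian norm.
For $u\in S$ let $V_u=\{y\in\C^n:y\cdot u=0\}\cong\C^{n-1}$. On the open unit
ball of $V_u$ define the holomorphic map
\[
  \xi_u(y)=\sqrt{1-y\cdot y}\;u+y,
\]
using the principal square root. With $y$ uniform on the sphere $\|y\|=s$ of
$V_u$, put
\[
  \Gamma(u)=\E_y J(\xi_u(y))-J(u).
\]
The sub-mean value inequality on complex lines through $0$ gives $\Gamma\ge0$
almost everywhere. We show that $\E_u\Gamma\le ds$ and that
$\Gamma\ge\delta/3$ on $B$. The lemma then follows from Markov's inequality.

\emph{Step 1: $\E_u\Gamma\le ds$.} The vector $\xi=\xi_u(y)$ satisfies
$\xi\cdot\xi=1$. Hence $\xi=\cosh t\,v+i\sinh t\,v'$ for some $t\ge0$ and some
real orthonormal pair $(v,v')$. From
\[
  1+2\sinh^2t=\|\xi\|^2=|1-y\cdot y|+\|y\|^2\le1+2s^2
\]
we get $t\le s$. When $u$ is uniform, the law of $\xi$ is invariant under
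$O(n)$. We may therefore take $(v,v')$ to be uniformly distributed and
independent of $t$.

Let $Q$ be a complex polynomial of degree at most $d$ on $\C^n$. For fixed
$(v,v')$ and $\omega\in\C$ we have
$Q(\cos\omega\,v+\sin\omega\,v')=e^{-id\omega}q(e^{i\omega})$ with a polynomial
$q$. The circular means of $\ln|q|$ are nondecreasing. So the mean of
$\ln|Q(\cos\omega\,v+\sin\omega\,v')|$ over a period on the line
$\operatorname{Im}\omega=t$ exceeds its mean on the real line by at most
$d\cdot t$. A real shift of $\omega$ only rotates the pair $(v,v')$, and
$\omega=it$ corresponds to $\xi$. Averaging over the pair and over $t$ gives
\[
  \E\ln|Q(\xi)|\le\E_u\ln|Q(u)|+ds .
\]
Apply this to $Q=P(\theta+Re^{i\varphi},\cdot)$ and average over $\varphi$.

\emph{Step 2: reduction to one variable.} Let $u\in B$ and $x=x(\theta,u)$.
There is a unit vector $x'=\cos\theta'\,a+\sin\theta'\,u'$, with
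$\theta'\in[0,\pi]$ and $u'\in S$, such that $F(x')=0$ and
$\langle x,x'\rangle\ge\cos\e$. The triangle inequality gives
$|\theta'-\theta|\le\e$. We have $\langle u,u'\rangle>0$, since otherwise
$\langle x,x'\rangle\le\cos\theta<\cos\e$. Hence $u'=\xi_u(z_0v)$, where $v$ now
denotes a real unit vector in $V_u$ and $z_0$ is the sine of the angle between
$u$ and $u'$. The plane spanned by $a$ and $u'$ contains $x'$, and its distance
from $x$ is $z_0\sin\theta$. Thus $0\le z_0\le\eta$.

For $|z|<1$ put $\psi(z)=J(\xi_u(zv))$ and $p(z)=P(\theta,\xi_u(zv))$. Then
$\psi$ is subharmonic and $p$ is holomorphic. Where $p(z)\ne0$, Jensen's formula
in the variable $\zeta$ gives
\begin{equation}\label{eq:N}
  N(z):=\psi(z)-\ln|p(z)|
  =\sum_{\zeta:\ P(\zeta,\xi_u(zv))=0}\ln^+\frac R{|\zeta-\theta|}\ \ge0,
\end{equation}
with zeros counted by multiplicity. Since $u\in B$, we have $p(0)\ne0$ and
$N(0)=0$.

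Let $M(r)$ be the mean of $\psi$ on $|z|=r$. Decompose the random vector $y$ as
$y=zv+y'$, with $y'$ orthogonal to $v$. Its law is unchanged when $z$ or $y'$ is
multiplied by a complex number of modulus one. The sub-mean value inequality
for $\lambda\mapsto J(\xi_u(zv+\lambda y'))$ on $|\lambda|\le1$ therefore gives
\[
  \E_yJ(\xi_u(y))\ge\E\,\psi(z)=\E\,M(|z|).
\]
The variable $|z|^2/s^2$ has the beta distribution with parameters $(1,n-2)$,
or equals $1$ if $n=2$. Using $1/j\le\ln\frac{2j+1}{2j-1}$, we find
\[
  \E\ln\frac{|z|^2}{s^2}=-\sum_{j=1}^{n-2}\frac1j\ge-\ln(2n).
\]
Since $M$ is nondecreasing and convex in $\ln r$, and
$s/\sqrt{2n}=2\sqrt2\,\eta$, we conclude that
\begin{equation}\label{eq:Gamma}
  \Gamma(u)\ge M(2\sqrt2\,\eta)-\ln|p(0)| .
\end{equation}

\emph{Step 3: $\Gamma(u)\ge\delta/3$.} Suppose first that $p$ has a zero in
$|z|\le2\eta$. As $\psi\ge\ln|p|$, Jensen's formula for $p$
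and~\eqref{eq:Gamma} give $\Gamma(u)\ge\ln\sqrt2>1/3\ge\delta/3$.

Otherwise $\ln|p|$ is harmonic near the disc $|z|\le2\eta$, so $N$ is
subharmonic and nonnegative there. Since $P(\theta',u')=0$,
formula~\eqref{eq:N} gives $N(z_0)\ge\ln(R/\e)=\delta$. The Poisson kernel of
this disc at $z_0$ is at most $(2\eta+z_0)/(2\eta-z_0)\le3$. Hence the mean of
$N$ on $|z|=2\eta$ is at least $\delta/3$. That mean equals
$M(2\eta)-\ln|p(0)|$, which is at most $\Gamma(u)$ by~\eqref{eq:Gamma}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:upper}]
The integrand is at most the sum of the corresponding integrands for the points
of $T$, so we may take $T=\{\tau\}$. If $|\theta-\tau|\le w(\theta)$, then
$|w(\theta)-w(\tau)|\le Lw(\theta)$, and so
\[
  \frac{w(\tau)}{1+L}\le w(\theta)\le\frac{w(\tau)}{1-L}.
\]
If $w(\tau)=0$, the expectation vanishes. Otherwise it is at most
\[
  \frac{\vartheta(1+L)}{w(\tau)}\int_\R\ln^+\frac{w(\tau)}{(1-L)|\theta-\tau|}\,d\theta
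  =2\vartheta\,\frac{1+L}{1-L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:lower}]
Let $\Phi$ be the distribution function of $\Theta$, so that $U=\Phi(\Theta)$ is
uniform on $[0,1]$. Divide $[0,1]$ into $m$ equal intervals and let $U'$ be the
midpoint of the one containing $U$. Put $\Theta'=\Phi^{-1}(U')$, and let $T$ be
the set of values of $\Theta'$. We have $\E\ln|U-U'|=-\ln(2m)-1$.

By log-concavity, the average of $f$ over an interval is at least the geometric
mean of its values at the endpoints. Thus
\[
  |U-U'|\ge|\Theta-\Theta'|\sqrt{f(\Theta)f(\Theta')}
  \ge D_T(\Theta)\sqrt{f(\Theta)f(\Theta')} .
\]
The function $f\circ\Phi^{-1}$ is concave on $(0,1)$, because its derivative
$(\ln f)'\circ\Phi^{-1}$ is nonincreasing. Its logarithm is then concave too.
Jensen's inequality on each of the $m$ intervals gives
$\E\ln f(\Theta')\ge\E\ln f(\Theta)$. Taking logarithms and expectations in the
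last display proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:entropy}]
If $H=1$, the only density in question is $e^{-y}$, and $\Psi=0$. So let $H>1$.
If $Hc\ge1$, then $\phi_c(y)=e^{-y/c}/c$ and
$1+\int\phi_c\ln\phi_c=\ln(1/c)=\Psi(c)$. In this case put $y_0=0$. If $Hc<1$,
then $\phi_c$ equals $He^{-y}$ up to a point $y_0$. Beyond that point it equals
$He^{-y_0}e^{-(y-y_0)/c}$, read as $0$ if $c=0$. The normalization gives
$H(1-c)e^{-y_0}=H-1$, and integration gives
\[
  \int\phi_c\ln\phi_c
  =\ln H-H\bigl(1-(1+y_0)e^{-y_0}\bigr)-Hc(1+y_0)e^{-y_0}
  =\ln H-1+(H-1)y_0 .
\]
This is the stated formula. The two expressions agree at $c=1/H$, so $\Psi$ is
continuous.

Now let $c>0$ and let $\phi$ satisfy the constraints. Denote by $V(s)$ and
$V_c(s)$ the Lebesgue measures of $\{\phi>s\}$ and $\{\phi_c>s\}$, and put
$s_0=\phi_c(y_0)$. We have $\phi(y)\le He^{-y}$, and also $\phi\le1/c$ because
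$1\ge\int_y^\infty\phi\ge c\,\phi(y)$. These two bounds show that
$V(s)\le V_c(s)$ for $s\ge s_0$.

Next let $0<s'<s\le s_0$ and suppose that $V(s)>0$. Since $\phi(y)e^{y/c}$ is
nondecreasing, $\phi>s'$ on the open interval of length $c\ln(s/s')$ that starts
at $\sup\{y:\phi(y)>s\}$. Therefore
\[
  V(s')-V(s)\ge c\ln(s/s')=V_c(s')-V_c(s).
\]
It follows that $\{s:V(s)>V_c(s)\}$ is either empty or an interval with
endpoints $0$ and some $s_1\in(0,s_0]$. Recall that $\int V=\int V_c=1$. In the
first case $V=V_c$ a.e., and the two integrals to be compared are equal. In the
second case,
\[
  \int\phi\ln\phi-\int\phi_c\ln\phi_c
  =\int_0^\infty(V-V_c)(s)\,(1+\ln s)\,ds
  =\int_0^\infty(V-V_c)(s)\,\ln\frac s{s_1}\,ds\le0.\qedhere
\]
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{BL} S.~Basu and A.~Lerario, \emph{Hausdorff approximations and volume
of tubes of singular algebraic sets}, arXiv:2104.05053, 2021.

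\bibitem{BC} P.~B\"urgisser and F.~Cucker, \emph{Condition: The Geometry of
Numerical Algorithms}, Springer, 2013.

\bibitem{BCL} P.~B\"urgisser, F.~Cucker and M.~Lotz, \emph{The probability that
a slightly perturbed numerical analysis problem is difficult}, Math. Comp., 77
(2008), pp.~1559--1583.

\bibitem{CHL} F.~Cucker, R.~Hauser and M.~Lotz, \emph{Adversarial smoothed
analysis}, J. Complexity, 26 (2010), pp.~255--262; quoted from arXiv:0903.3499.

\bibitem{CK} F.~Cucker and T.~Krick, \emph{On local analysis},
arXiv:1905.08321, 2019.

\bibitem{Demmel} J.~Demmel, \emph{The probability that a numerical analysis
problem is difficult}, Math. Comp., 50 (1988), pp.~449--480.

\bibitem{GL} S.~Graf and H.~Luschgy, \emph{Quantization for probability
measures with respect to the geometric mean error}, Math. Proc. Cambridge
Philos. Soc., 136 (2004), pp.~687--717.

\bibitem{HM} R.~Hauser and T.~M\"uller, \emph{Conditioning of random conic
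systems under a general family of input distributions}, Found. Comput. Math., 9
(2009), pp.~335--358.

\bibitem{Kane} D.~M. Kane, \emph{The Gaussian surface area and noise
sensitivity of degree-$d$ polynomial threshold functions}, Comput. Complexity,
20 (2011), pp.~389--412.

\bibitem{Lotz} M.~Lotz, \emph{On the volume of tubular neighborhoods of real
algebraic varieties}, Proc. Amer. Math. Soc., 143 (2015), pp.~1875--1889.

\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane},
Cambridge University Press, 1995.

\bibitem{ST} D.~A. Spielman and S.-H. Teng, \emph{Smoothed analysis of
algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM,
51 (2004), pp.~385--463.

\end{thebibliography}
}
\end{document}
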